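\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\E}{{\rm E}}
\newcommand{\Pp}{{\rm P}}
\newcommand{\T}{{\rm T}}
\newcommand{\op}{{\rm o}_{\rm p}}
\newcommand{\Op}{{\rm O}_{\rm p}}
\newcommand{\diam}{\mathop{\rm diam}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\CV}{{\rm CV}}
\newcommand{\GCV}{{\rm GCV}}
\allowdisplaybreaks

\title{\large\bf When Is Leave-one-out Cross-validation Consistent\\ for Non-concave Penalized Gaussian Regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prediction error of the Bridge, the SCAD or the MCP is usually estimated by cross-validation or by an AIC-type correction of the training error. We determine when these estimates are consistent in linear regression with Gaussian regressors and errors, with dimension at most proportional to the sample size. The estimator is the global minimizer under an arbitrary lower semicontinuous penalty. We assume that the prediction error is bounded on the parameter space and that the training error stays away from zero. Three properties are then equivalent: leave-one-out cross-validation is consistent; generalized cross-validation with finite-difference degrees of freedom is consistent; and deleting one observation changes the estimator negligibly. When they fail, the cross-validation score exceeds any given constant with non-vanishing probability. For the three penalties above, with independent regressors, bounded standardized coefficients and proportional dimension, we also show that consistency requires a continuous thresholding function satisfying the de Almeida--Thouless condition. In that setting, leave-one-out cross-validation is therefore inconsistent for the Bridge at every exponent in $(0,1)$ and every fixed tuning parameter, and for the SCAD and the MCP in an explicit range.
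\end{abstract}

\section{Introduction}

The Bridge (\citealt{FF93}), the SCAD (\citealt{FL01}) and the MCP (\citealt{Z10}) reduce the shrinkage bias of the Lasso by giving up convexity of the penalty. To choose their tuning parameter for prediction, one needs an estimate of the prediction error. One may correct the training error by a number of degrees of freedom, as in the AIC or in generalized cross-validation (GCV; \citealt{CW79}), or one may use leave-one-out cross-validation (CV). In regular models of fixed dimension the two approaches are asymptotically equivalent (\citealt{S77}).

\citet{USMN15} derived an AIC for these penalties in generalized linear models of fixed dimension. They found by simulation that it performs about as well as cross-validation, and left open the case in which the dimension $p$ is comparable to the sample size $n$. In that case it is tempting to regard CV as the safe choice. It is nearly unbiased for any estimator, and its definition involves neither an expansion nor a derivative.

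Whether CV also concentrates is a harder question. Stability of the estimator under deletion of an observation has long been known to be sufficient (\citealt{RW78,DW79,BE02}). In the converse direction, \citet{KR99} showed the necessity of a weak stability property of the prediction error, which is a single number, and constructed examples on which CV fails. When $p$ is proportional to $n$, the consistency of CV and its agreement with GCV-type corrections have been established for convex penalties (\citealt{RZM20,XMRH21,B23}); the agreement now covers general strongly convex penalties (\citealt{B26}). For non-convex penalties, \citet{Br96} argued from simulations that CV suffers from the instability of subset selection. \citet{OS19} used the replica method to locate an unstable region for the SCAD, bounded by the condition of \citet{AT78}, and observed that their approximation to CV breaks down there. \citet{LAP26} analyze a message passing algorithm for non-convex penalties. None of these results says whether exact CV is consistent for the global minimizer.

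This paper answers that question for Gaussian linear regression with $p={\rm O}(n)$, bounded prediction error and a fit that does not interpolate. Theorem \ref{thm2} shows that, for every penalty and every covariance matrix, stability of the whole coefficient vector is \emph{necessary} as well as sufficient for the consistency of CV. The same condition is necessary and sufficient for the consistency of GCV with finite-difference degrees of freedom. Thus Stone's equivalence persists in a strong form: the two criteria succeed and fail together. Theorem \ref{thm3} gives a computable necessary condition for the three penalties when the regressors are independent and $p/n$ has a positive limit. It implies that CV is then inconsistent for the Bridge at every fixed value of the tuning parameter, however small the limit of $p/n$ is.

The main idea is that a sample can be modified, at a bounded cost in likelihood, so that many competing fits become tied. On such a sample CV is very large. Hence, if CV is bounded with high probability, there are only a bounded number of competing fits, and the noise then selects one of them. Several ingredients are borrowed. The last step is an isolation argument in the spirit of \citet{MVV87}, and Lemma \ref{lem4} is a form of the Dvoretzky--Milman theorem. A link between chaos and multiple near-optima of Gaussian fields is a theme of \citet{C14}. Theorem \ref{thm3} combines the device of leaving out one regressor (\citealt{EBBLY13}) with a count of stationary points like those made for spin glasses (\citealt{BM80,P82,FMM21}).

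Section \ref{sec2} describes the model and the assumptions. Section \ref{sec3} studies the near-minimizers of the objective function, and Section \ref{sec4} derives the equivalence of the criteria. Section \ref{sec5} treats the three penalties, and Section \ref{sec6} discusses what remains open. The longer proofs are in the appendix.

\section{Setting and assumptions}
\label{sec2}

Let $y_i=x_i^\T\beta^*+\sigma\xi_i$ $(i=1,\ldots,n)$, where $x_i\sim{\rm N}(0,\Sigma)$ in $\mathbb R^p$ and $\xi_i\sim{\rm N}(0,1)$ are all independent. The constant $\sigma>0$ is fixed, while $p$, $\beta^*$ and the positive-definite matrix $\Sigma$ may depend on $n$. The prediction error of $\beta$ is
\[
R(\beta)=\sigma^2+(\beta-\beta^*)^\T\Sigma(\beta-\beta^*),
\]
so that $\{R(\beta)-\sigma^2\}/(2\sigma^2)$ is the Kullback--Leibler divergence for one new observation. The estimator $\hat\beta$ minimizes
\begin{align}
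H(\beta)=\frac12\sum_{i=1}^n(y_i-x_i^\T\beta)^2+{\rm pen}(\beta)
\label{obj}
\end{align}
over a set $\mathcal B$, with ties broken lexicographically. The penalty and $\mathcal B$ are non-random and may depend on $n$. With the same penalty, let $\hat\beta^{-i}$ be the estimator without the $i$-th observation, and let $\hat\beta^{+i}$ be the estimator with $y_i$ replaced by $y_i+1$. Put
\[
r_i=y_i-x_i^\T\hat\beta,\qquad \tilde r_i=y_i-x_i^\T\hat\beta^{-i},\qquad T_n=\frac1n\sum_{i=1}^nr_i^2,\qquad R_n=R(\hat\beta).
\]
The two criteria are
\[
\CV=\frac1n\sum_{i=1}^n\tilde r_i^2\qquad\text{and}\qquad
\GCV=\frac{T_n}{(1-{\rm df}/n)^2},\quad\text{where}\quad{\rm df}=\sum_{i=1}^nx_i^\T(\hat\beta^{+i}-\hat\beta).
\]
Here ${\rm df}$ is a finite-difference version of the generalized degrees of freedom of \citet{Y98}. For least squares on a fixed submodel it is the number of parameters, and $n\log\GCV$ agrees with the AIC, $n\log T_n+2\,{\rm df}$, to first order in ${\rm df}/n$. We assume the following conditions.
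\begin{itemize}
\item[(C1)] $p={\rm O}(n)$.
\item[(C2)] $\mathcal B$ is compact, ${\rm pen}:\mathcal B\to\mathbb R$ is lower semicontinuous, and $R(\beta)\le K$ on $\mathcal B$ for a constant $K$.
\item[(C3)] $\Pp(T_n\ge\tau)\to1$ for a constant $\tau>0$.
\end{itemize}
Condition (C3) excludes interpolation. It holds automatically if $\limsup p/n<1$. Unrestricted estimators are treated in Section \ref{sec5}.

It is convenient to change variables. Let $z_i=(\xi_i,\Sigma^{-1/2}x_i)$ and $w=(\sigma,\Sigma^{1/2}(\beta^*-\beta))$. The $n\times(p+1)$ matrix $Z$ with rows $z_i^\T$ is standard Gaussian, the residual vector is $Zw$, and $R(\beta)=|w|^2$. We write $\hat w$, $\hat w^{-i}$ and $\hat w^{+i}$ for the fits. For any matrix $Z$ with $p+1$ columns, put $H_Z(w)=|Zw|^2/2+{\rm pen}(\beta)$ and
\[
S_Z(\ell)=\{w;\ H_Z(w)\le\min H_Z+\ell\},\qquad \bar S_Z(\ell)=n^{-1/2}ZS_Z(\ell).
\]
These are the near-minimizers at level $\ell$ and their normalized residual vectors. We omit the subscript for the observed sample, and put $\rho(w)=n^{-1/2}Zw$.

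The Gaussian width of a set $S$ is $\omega(S)=\E\sup_{v\in S}g^\T v$, the expectation being over a standard Gaussian vector $g$ only. We use standard Gaussian inequalities as in \citet{V18}. In particular, by Sudakov's inequality, $S$ is covered by $\exp\{C\omega(S)^2/\delta^2\}$ balls of radius $\delta$, where $C$ is universal. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$, and ``with high probability'' means with probability tending to one. We fix $C_0>1$ such that $\|Z\|<C_0n^{1/2}$ with high probability. All choices below are made measurably, and all statements also hold along subsequences.

The function $H_Z$ depends only on $Z^\T Z$, and the law of $Z$ is invariant under rotations of $\mathbb R^n$. Hence, given $Z^\T Z$, the vector $Z^\T v$ for a fixed unit vector $v$ is distributed as $Z^\T\theta$ with $\theta$ uniform on the sphere. Let $D(v,\ell)=\sup_{w\in S(\ell)}v^\T Z(w-\hat w)$. Its conditional law does not depend on $v$, and
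\begin{align}
\E[D(v,\ell)\mid Z^\T Z]\ge\omega(\bar S(\ell)),\qquad
{\rm V}[D(v,\ell)\mid Z^\T Z]\le\frac n{n-1}\{\diam\bar S(\ell)\}^2.
\label{rot}
\end{align}
The first inequality uses $\E|g|\le n^{1/2}$, and the second is the Poincar\'e inequality on the sphere.

\begin{lem}\label{lem1}
Under (C1)--(C3), the following hold for each fixed $\ell\ge0$.
\begin{itemize}
\item[(R1)] $(z_i^\T w)^2\le\tilde r_i^2+2\ell$ for $w\in S(\ell)$. In particular, $|r_i|\le|\tilde r_i|$. Each moment of $\tilde r_i$ is bounded, and $\omega(\bar S(\ell))=\Op(1)$.
\item[(R2)] With high probability, $|\rho(w)|^2\ge\tau/2$ for all $w\in S(\ell)$.
\item[(R3)] $\omega(S(\ell))=\Op(1)$.
\end{itemize}
\end{lem}
\noindent The proof is in Section \ref{A1}.

\section{Asymptotic behavior of near-minimizers}
\label{sec3}

\subsection{Preparations}

In this section we assume (C1)--(C3) and study the consequences of the condition
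\begin{align}
\Pp\{\omega(\bar S(1))\le L\}\to1\quad\text{for some constant }L.
\label{W}
\end{align}
This looks only slightly stronger than the tightness in (R1). The difference is that (\ref{W}) holds with the same $L$ under every contiguous law.

For fixed $s>0$ and an independent copy $G$ of $Z$, let
\begin{align}
Z^\circ=(1-s^2/n)^{1/2}Z+sn^{-1/2}G.
\label{OU}
\end{align}
The pair $(Z,Z^\circ)$ is exchangeable, and $\|Z^\circ-Z\|=\Op(1)$. Moreover,
\begin{align}
\sup_{w\in S_Z(\ell)\cup S_{Z^\circ}(\ell)}|H_{Z^\circ}(w)-H_Z(w)|\le(s+s^2)\,\Op(1),
\label{couple}
\end{align}
where the $\Op(1)$ term is tight uniformly in $s$. Indeed,
\[
H_{Z^\circ}(w)-H_Z(w)=s(1-s^2/n)^{1/2}\rho(w)^\T Gw+\frac{s^2}{2n}(|Gw|^2-|Zw|^2).
\]
When $\|Z\|<C_0n^{1/2}$, the increments of $\rho(w)^\T Gw$ have conditional variance at most $2K|\rho(w)-\rho(w')|^2+2KC_0^2|w-w'|^2$. By the Sudakov--Fernique inequality, (R1) and (R3), this process is uniformly $\Op(1)$ on $S_Z(\ell)$. This proves (\ref{couple}) on $S_Z(\ell)$, and exchangeability gives the rest.

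The small noise in (\ref{OU}) can hide a data-dependent change of the objective function. This yields the next lemma, proved in Section \ref{A2}.

\begin{lem}\label{lem2}
Suppose that (\ref{W}) holds. For each $\delta>0$ there is an integer $N_0$, depending only on $L$ and $\delta$, with the following property. Let $\Gamma$ be a symmetric $n\times n$ matrix depending on $Z$, with $\|\Gamma\|_{\rm F}$ bounded by a constant. Let $\mathcal M$ be the set of minimizers of $H_Z(w)+\rho(w)^\T\Gamma\rho(w)$. Then, with high probability, $\rho(\mathcal M)$ is covered by $N_0$ balls of radius $\delta$.
\end{lem}

It is essential that $N_0$ does not depend on the bound for $\Gamma$. We now choose $\Gamma$ so as to create ties, and obtain a covering bound that does not depend on the level.

\begin{lem}\label{lem3}
Suppose that (\ref{W}) holds. For each $\delta>0$ there is an integer $N$ such that, for every fixed $\ell$, the set $\bar S(\ell)$ is covered by $N$ balls of radius $\delta$ with high probability.
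\end{lem}

\begin{proof}
Let $\ell>0$, and fix an integer $m>2(1+2C_0K^{1/2}/\delta)^{N_0}$. Since $\delta$ is arbitrary, it suffices to show that, with high probability, there are no $w_1,\ldots,w_m\in S(\ell)$ for which the $\rho(w_j)$ are $5\delta$-separated.

Suppose that such points exist, and let $\mu$ be the uniform distribution on them. For a probability measure $\nu$ on the parameter space, put $M_\nu=\int\rho\rho^\T{\rm d}\nu$. Let $\nu$ minimize
\[
\int H_Z\,{\rm d}\nu+A\|M_\nu-M_\mu\|_{\rm F}^2,\qquad A=m\ell/\delta^4.
\]
A minimizer exists by (C2). Comparison with $\mu$ gives $\|M_\nu-M_\mu\|_{\rm F}^2\le\ell/A$. Put $\Gamma=2A(M_\nu-M_\mu)$, and put $\Gamma=0$ if the points do not exist. Then $\|\Gamma\|_{\rm F}\le2(A\ell)^{1/2}$. Differentiating along the segment from $\nu$ to the point mass at any $w$ gives
\[
H_Z(w)+\rho(w)^\T\Gamma\rho(w)\ge\int(H_Z+\rho^\T\Gamma\rho)\,{\rm d}\nu,
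\]
so $\nu$ is carried by $\mathcal M$.

By Lemma \ref{lem2}, with high probability $\rho(\mathcal M)$ lies within $\delta$ of a subspace $V$ of dimension at most $N_0$. Let $\Pi$ project onto the span of the components of $\rho(w_1),\ldots,\rho(w_m)$ orthogonal to $V$. Since $\|\Pi\|_{\rm F}\le m^{1/2}$,
\[
\frac1m\sum_{j=1}^m{\rm dist}(\rho(w_j),V)^2=\tr(\Pi M_\mu)\le\tr(\Pi M_\nu)+(m\ell/A)^{1/2}\le2\delta^2.
\]
At least $m/2$ of the $\rho(w_j)$ therefore lie within $2\delta$ of $V$. Their projections onto $V$ are $\delta$-separated and have norm at most $C_0K^{1/2}$. Comparison of volumes contradicts the choice of $m$.
\end{proof}

\subsection{Asymptotic uniqueness}

We now use (\ref{OU}) with large $s$. By Lemma \ref{lem3}, the number of competing fits does not grow with $s$, while the noise spreads their objective values by an amount of order $s$. Ties are therefore unlikely. In Section \ref{A3} we show in this way that (\ref{W}) implies
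\begin{align}
\diam\bar S(\ell)=\op(1)\quad\text{for every fixed }\ell.
\label{fit}
\end{align}
When $p>n$, different coefficients can have the same residuals, so one more step is needed. It rests on the following lemma, proved in Section \ref{A4}.

\begin{lem}\label{lem4}
Suppose that (\ref{fit}) holds. Let $Z_+$ be $Z$ with a fixed number, possibly zero, of independent standard Gaussian rows appended, and let $\hat w_+$ be its fit. Let $G$ consist of $k$ specified rows of $Z_+$, with $k$ fixed. For each fixed $\ell$, the set $G(S_{Z_+}(\ell)-\hat w_+)$ is within Hausdorff distance $\op(1)$ of a ball in $\mathbb R^k$ centered at the origin.
\end{lem}

Fix $\ell$, and choose $a,b\in S(\ell)$ at maximal distance. Append $k\ge2$ new rows $G$, and let $\mathcal L$ be a line through $0$ and $G\hat w_+$. Take $w_0\in\{a,b\}$. The smallest integer $\ell'$ with $w_0\in S_{Z_+}(\ell')$ is at most $\ell+1+|Gw_0|^2/2=\Op(1)$, so Lemma \ref{lem4} applies at level $\ell'$. Hence, uniformly over orthogonal matrices $O$ fixing $\mathcal L$ pointwise, there is $w\in S_{Z_+}(\ell')$ with $Gw=OGw_0+\op(1)$. This point satisfies
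\[
H_Z(w)=H_{Z_+}(w)-|Gw|^2/2\le H_Z(w_0)+1+\op(1).
\]
Thus $GS(\ell+2)$ contains, up to $\op(1)$, a sphere in a hyperplane orthogonal to $\mathcal L$, whose radius is $t=\max\{{\rm dist}(Ga,\mathcal L),{\rm dist}(Gb,\mathcal L)\}$.

On that sphere, the ranges of the $k$ coordinates have total length at least $2t(k-1)$. On $GS(\ell+2)$, their total length has conditional mean $2k\,\omega(S(\ell+2))$ given $Z$. By (R3) and Markov's inequality,
\begin{align}
\lim_{M\to\infty}\sup_{k\ge2}\limsup_{n\to\infty}\Pp(t>M)=0.
\label{ttight}
\end{align}
On the other hand, there is a unit vector $(c_1,c_2)$ for which $G(c_1a+c_2b)$ is orthogonal to $\mathcal L$, and this vector has norm at most $2^{1/2}t$. Both $a$ and $b$ have first coordinate $\sigma$. If $|a-b|\ge\delta$, it follows that
\[
|c_1a+c_2b|\ge\max\{\sigma|c_1+c_2|,\ \delta|c_1|-K^{1/2}|c_1+c_2|\}\ge c
\]
for a constant $c=c(\sigma,\delta,K)>0$. The smallest singular value of $G$ on the span of $a$ and $b$ exceeds $k^{1/2}/2$ with conditional probability tending to one as $k\to\infty$. In that case $t\ge c(k/8)^{1/2}$. By (\ref{ttight}), we conclude that $\Pp(|a-b|\ge\delta)\to0$. We have proved the following theorem.

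\begin{thm}\label{thm1}
Under (C1)--(C3), condition (\ref{W}) implies that $\diam S(\ell)=\op(1)$ for every fixed $\ell$.
\end{thm}

\section{Information criterion and cross-validation}
\label{sec4}

We first show that each criterion controls the width in (\ref{W}). Put $D_i=\sup_{w\in S(1)}z_i^\T(\hat w-w)$. By (R1), $D_i\le2(\tilde r_i^2+2)^{1/2}$. Also, $\hat w^{+i}$ minimizes $H_Z(w)+z_i^\T w$, so $z_i^\T\hat w^{+i}\le z_i^\T w+1$ for $w\in S(1)$. Hence $D_i\le x_i^\T(\hat\beta^{+i}-\hat\beta)+1$, and
\begin{align}
\frac1n\sum_{i=1}^nD_i\le\min\{2(\CV+2)^{1/2},\ {\rm df}/n+1\}.
\label{Dbar}
\end{align}
By (\ref{rot}), given $Z^\T Z$, the left-hand side has mean at least $\omega(\bar S(1))$. When $\|Z\|<C_0n^{1/2}$, its standard deviation is at most a constant $C_1$, so it is at least $\omega(\bar S(1))-2C_1$ with conditional probability at least $3/4$. Consequently, (\ref{W}) holds if either $\CV$ or ${\rm df}/n$ is bounded by a constant with high probability.

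Consistency of CV gives the first bound, because $R_n\le K$. Consistency of GCV gives the second, because then $\GCV\ge\sigma^2/2$ and $T_n\le C_0^2K$ with high probability. For the opposite direction, put $\kappa_n=(T_n/R_n)^{1/2}$. The next lemma is proved in Section \ref{A5}.

\begin{lem}\label{lem5}
Assume (C1)--(C3). If $|\hat w^{-1}-\hat w|=\op(1)$, then
\begin{align}
\CV=R_n+\op(1)\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\tilde r_i\xi_i=\sigma+\op(1).
\label{lln}
\end{align}
If $\diam S(\ell)=\op(1)$ for every $\ell$, then $|\hat w^{-1}-\hat w|=\op(1)$,
\begin{align}
\frac1n\sum_{i=1}^n(r_i-\kappa_n\tilde r_i)^2=\op(1)\qquad\text{and}\qquad\frac{{\rm df}}n=1-\kappa_n+\op(1).
\label{prop}
\end{align}
In that case, let $F(t)$ be the minimum of (\ref{obj}) when $y_1$ is replaced by $y_1+t$, and let $r_1(t)$ be the first residual of any minimizer. Uniformly over $t$ in a bounded set,
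\begin{align}
F(t)=F(0)+r_1t+\kappa_nt^2/2+\op(1),\qquad r_1(t)=r_1+\kappa_nt+\op(1).
\label{resp}
\end{align}
\end{lem}

Since $\kappa_n^2\ge\tau/K$ with high probability, (\ref{prop}) gives $\GCV=R_n+\op(1)$. Combining this with Theorem \ref{thm1}, we obtain the main result.

\begin{thm}\label{thm2}
In the model of Section \ref{sec2}, under (C1)--(C3), the following are equivalent.
\begin{itemize}
\item[(a)] $\CV-R_n=\op(1)$.
\item[(b)] $\Pp(\CV\le L)\to1$ for some constant $L$.
\item[(c)] $\GCV-R_n=\op(1)$.
\item[(d)] $|\Sigma^{1/2}(\hat\beta^{-1}-\hat\beta)|=\op(1)$.
\item[(e)] For every fixed $\ell$, the set $\{\Sigma^{1/2}\beta;\ \beta\in\mathcal B,\ H(\beta)\le H(\hat\beta)+\ell\}$ has diameter $\op(1)$.
\end{itemize}
\end{thm}

Indeed, we have shown (a)$\Rightarrow$(b)$\Rightarrow$(\ref{W})$\Rightarrow$(e)$\Rightarrow$(d)$\Rightarrow$(a) and (e)$\Rightarrow$(c)$\Rightarrow$(\ref{W}).

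Condition (b) does not mention a target. If the estimator is unstable, then $\limsup_n\Pp(\CV>L)>0$ for every $L$, although $\E[\CV]\le K$. CV is then inconsistent for every bounded quantity, including $\E[R_n]$ and the average prediction error of the leave-one-out fits.

\section{The Bridge, the SCAD and the MCP}
\label{sec5}

Let $p_\lambda$ be even with $p_\lambda(0)=0$. The three penalties are given, for $b>0$, by
\[
\text{Bridge: }p_\lambda(b)=\lambda b^q,\qquad
\text{SCAD: }p_\lambda'(b)=\{\lambda-(b-\lambda)_+/\gamma\}_+,\qquad
\text{MCP: }p_\lambda'(b)=(\lambda-b/\gamma)_+,
\]
where $\lambda>0$, $0<q<1$ and $\gamma>1$ are fixed. In this section ${\rm pen}(\beta)=\sum_jp_\lambda(\beta_j)$ and $\mathcal B=\mathbb R^p$. We keep (C3), and replace (C1) and (C2) by the following.
\begin{itemize}
\item[(C4)] $\Sigma=I_p/n$ and $p/n\to\alpha\in(0,\infty)$. The $\beta_j^*$ are uniformly bounded, and their empirical distribution converges to the law of a random variable $B$.
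\item[(C5)] With high probability, the full and leave-one-out objective functions attain their minima, and all their minimizers satisfy $R(\beta)\le K$ for a constant $K$.
\end{itemize}
In (C4), the columns of the design matrix $X$ have approximately unit length, so the coefficients are on the scale of their standard errors. By (C5), restricting $\beta$ to $\{R\le K\}$ leaves $\CV$, $R_n$ and $T_n$ unchanged with high probability. Theorem \ref{thm2} applies to the restricted problem.

Let the thresholding function $\eta_\kappa(u)$ be a minimizer over $b$ of
\begin{align}
\kappa(b-u)^2/2+p_\lambda(b).
\label{scalar}
\end{align}
It is non-decreasing, and it is unique and smooth except at finitely many $u$. For the Bridge it jumps from $0$ to a value at which $p_\lambda''=-q\kappa/2$. For the SCAD and the MCP it is continuous if $\kappa>1/\gamma$; otherwise it jumps over the interval on which $p_\lambda''=-1/\gamma$. In all cases, $\kappa+p_\lambda''(\eta_\kappa(u))$ is bounded away from zero for almost all $u$ with $\eta_\kappa(u)\ne0$. For such $u$, we have $\eta_\kappa'=\kappa/\{\kappa+p_\lambda''(\eta_\kappa)\}\ge1$.

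Suppose from now on that (b) holds. The following lemma is proved in Section \ref{A6}.

\begin{lem}\label{lem6}
Assume (C3)--(C5) and (b). Let $\hat v=X^\T r$ and $\hat u_j=\hat\beta_j+\hat v_j/\kappa_n$. The empirical distribution of $(\beta_j^*,(\hat u_j-\beta_j^*)/R_n^{1/2})$ converges in probability to the law of $(B,\zeta)$, where $\zeta\sim{\rm N}(0,1)$ is independent of $B$. For a uniformly chosen index $j$, $\hat\beta_j$ minimizes (\ref{scalar}) with $(\kappa,u)=(\kappa_n,\hat u_j)$ up to $\op(1)$. Moreover,
\[
(\beta^*-\hat\beta)^\T\hat v/n=\kappa_n^2R_n-\kappa_n\sigma^2+\op(1).
\]
\end{lem}

Call $(R,\kappa)$ a \emph{limit point} if $\limsup_n\Pp(|R_n-R|+|\kappa_n-\kappa|<\varepsilon)>0$ for every $\varepsilon>0$. By compactness there is at least one, and $R\ge\sigma^2$ and $0<\kappa\le1$. Fix a limit point, and write $\eta=\eta_\kappa$ and $U=B+R^{1/2}\zeta$.

When $\|X\|<C_0$, the first- and second-order conditions in each coordinate place $(\hat\beta_j,\hat v_j)$ on the curve
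\[
\mathcal C=\{(0,v);\ v\in\mathbb R\}\cup\{(b,p_\lambda'(b));\ |b|>b_0\}.
\]
Here $p_\lambda''(b_0)=-C_0^2$ for the Bridge, and $b_0=0$ for the other two penalties. For a point $(\beta,v)\in\mathcal C^p$, write $h=\beta^*-\beta$ and $u=\beta+v/\kappa$. Let $\Omega_n\subset\mathcal C^p$ be defined by
\begin{align}
|R(\beta)-R|<\varepsilon_n,\qquad|h^\T v/n-\kappa^2R+\kappa\sigma^2|<\varepsilon_n,\qquad|v|^2<C_0^4Kn,
\label{Omega}
\end{align}
and by the requirement that the empirical distribution of $(\beta_j^*,u_j,\beta_j)$ be at Prokhorov distance less than $\varepsilon_n$ from the law of $(B,U,\eta(U))$. By Lemma \ref{lem6} and a diagonal argument, we can choose a subsequence and $\varepsilon_n\to0$ such that
\begin{align}
\Pp(\mathcal E_n)\ge1/n,\quad\text{where}\quad\mathcal E_n=\{(\hat\beta,\hat v)\in\Omega_n,\ |T_n-\kappa^2R|<\varepsilon_n,\ \|X\|<C_0\}.
\label{En}
\end{align}

On $\Omega_n$ the products $h_jv_j$ are uniformly integrable under the empirical distribution. Indeed, for each $j$ one factor is bounded, and both have bounded mean square. By Fatou's lemma, $\Delta_1=R-\sigma^2-\alpha\E[\{\eta(U)-B\}^2]\ge0$. Taking the limit of $n^{-1}\sum_jh_j(h_j-v_j/\kappa)$ and then integrating by parts, we find
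\begin{align}
(1-\kappa)R=\Delta_1+\alpha\E[\{\eta(U)-B\}(U-B)]=\Delta_1+\alpha R\{\E[\eta'(U)]+\Delta_2\}.
\label{stein}
\end{align}
Here $\Delta_2$ is the sum of the jumps of $\eta$, weighted by the density of $U$, which is everywhere positive.

Let $\mu$ be $\alpha$ times the law of $p_\lambda''(\eta(U))$ restricted to the event $\{\eta(U)\ne0\}$. It is supported in a compact subset of $(-\kappa,0]$. Therefore
\[
\psi(k)=k-1+\int\frac k{k+x}\,\mu({\rm d}x)\qquad(k\ge\kappa)
\]
is convex, and (\ref{stein}) says that $\psi(\kappa)=-\Delta_1/R-\alpha\Delta_2\le0$. By counting the stationary points that belong to $\Omega_n$, we prove the following lemma in Section \ref{A7}.

\begin{lem}\label{lem7}
If $\psi(\kappa')<0$ for some $\kappa'>\kappa$, then $\Pp(\mathcal E_n)\le e^{-cn}$ for some $c>0$ and all large $n$.
\end{lem}

In view of (\ref{En}), $\psi$ must be non-negative on $(\kappa,\infty)$. Hence $\psi(\kappa)=0$ and $\psi'(\kappa)\ge0$. The first fact gives $\Delta_1=\Delta_2=0$. The two together give
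\[
\alpha\E[\eta'(U)^2]=\int\frac{\kappa^2}{(\kappa+x)^2}\,\mu({\rm d}x)=1-\kappa\psi'(\kappa)\le1.
\]

\begin{thm}\label{thm3}
Assume (C3)--(C5) for the Bridge, the SCAD or the MCP, and suppose that $\Pp(\CV\le L)\to1$ for some constant $L$. Then, at every limit point $(R,\kappa)$, the function $\eta_\kappa$ is continuous, and with $U=B+R^{1/2}\zeta$,
\[
R=\sigma^2+\alpha\E[\{\eta_\kappa(U)-B\}^2],\qquad\kappa=1-\alpha\E[\eta_\kappa'(U)],\qquad\alpha\E[\eta_\kappa'(U)^2]\le1.
\]
\end{thm}

The first two relations are the replica-symmetric equations, and the third is the de Almeida--Thouless condition. These are the relations that \citet{OS19} use for the SCAD. The theorem shows that, where they have no solution, exact CV fails, and not only an approximation to it. Section \ref{A8} verifies (C3) and (C5) and deduces the next result, in which $\Phi$ is the standard Gaussian distribution function.

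\begin{coro}\label{cor}
Assume (C4), and consider the unrestricted global minimizer in either of the following cases:
\begin{itemize}
\item[(i)] the Bridge, with any $q\in(0,1)$, $\lambda>0$ and $\alpha>0$;
\item[(ii)] the SCAD or the MCP, with $\alpha<1$ and $2\alpha\Phi(-\gamma\lambda/\sigma)\ge1-1/\gamma$.
\end{itemize}
Then $R_n\le K$ with high probability for a constant $K$, but
\[
\liminf_{n\to\infty}\Pp(\CV>L)>0\quad\text{for every }L.
\]
In contrast, CV is consistent for the SCAD and the MCP if $\alpha<1$ and $\gamma(1-\alpha^{1/2})^2>1$.
\end{coro}

For the usual SCAD shape, which is $\gamma=2.7$ in our notation, case (ii) covers all small $\lambda$ when $0.63<\alpha<1$.

\section{Discussion}
\label{sec6}

Under (C1)--(C3), leave-one-out CV is consistent on exactly the same problems as an AIC-type correction with finite-difference degrees of freedom. The deciding property is asymptotic uniqueness of the near-minimizers. Convexity is one way to obtain it, but plays no role in the equivalence. The Bridge has the simplest bias correction in the fixed-dimensional theory of \citet{USMN15}, yet under (C4) it never has this property.

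The results have several limits. They are qualitative: the probability in Corollary \ref{cor} may be very small, particularly when $\alpha$ is small. They concern estimation of the prediction error at a given penalty, and do not show that the tuning parameter minimizing CV is inefficient. We have not proved that the condition in Theorem \ref{thm3} is sufficient, and for the SCAD and the MCP with $\alpha\ge1$ we have not verified (C3) and (C5).

The proofs also use global minimization, so they do not cover a local solution returned by an algorithm. For early-stopped gradient descent, for example, CV can be consistent while GCV is not (\citealt{PWT24}). Finally, we used rotational invariance, which is lost in logistic regression. It would be of interest to know whether Theorem \ref{thm2} extends to generalized linear models.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem1}}
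\label{A1}

Let $F^{-i}$ be the minimum of the objective function without the $i$-th observation. For $w\in S(\ell)$,
\[
F^{-i}+(z_i^\T w)^2/2\le H_Z(w)\le H_Z(\hat w^{-i})+\ell=F^{-i}+\tilde r_i^2/2+\ell.
\]
Given the other rows, $\tilde r_i$ is centered Gaussian with variance at most $K$. By (\ref{rot}), $\E[\omega(\bar S(\ell))]\le2(K+2\ell)^{1/2}$. This proves (R1).

For (R2), fix $s>0$ and let $Z'=(1+s/n)^{1/2}Z$. The likelihood ratio of its law to that of $Z$ has second moment $(1-s^2/n^2)^{-n(p+1)/2}$, which is bounded by (C1). Hence (C3) holds for $Z'$, and its fit $w'$ satisfies $|\rho(w')|^2\ge\tau-\op(1)$. Since $H_{Z'}=H_Z+s|\rho|^2/2$, every $w\in S(\ell)$ satisfies $|\rho(w)|^2\ge|\rho(w')|^2-2\ell/s$. It suffices to take $s$ large.

For (R3), we first prove the following claim. Let $G$ be a standard Gaussian matrix with $k$ rows, and let $\varepsilon>0$. There is a number $\omega_0=\omega_0(k,K,\varepsilon)$ such that every compact $S\subset\{|w|^2\le K\}$ with $\omega(S)\ge\omega_0$ satisfies
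\begin{align}
\Pp\Big(\min_{w\in S}|Gw|>1\Big)\le2\varepsilon.
\label{claim}
\end{align}
Put $M^2=2kK/\varepsilon$, and let $\mathcal N$ be a finite $1/2$-net of the ball of radius $M$ in $\mathbb R^k$. Choose $\delta\in(0,K^{1/2})$ with $64(k+1)\delta^2|\mathcal N|\le\varepsilon$. Let $\pi_0>0$ be the infimum of the probability of the unit ball under ${\rm N}(m,s^2I_k)$, over $|m|\le M$ and $\delta^2\le s^2\le K$. Choose $N$ with $(1-\pi_0)^{N/2}\le\varepsilon$.

Suppose first that $S$ is not within $\delta$ of any subspace of dimension less than $N$. Then there are $w_1,\ldots,w_N\in S$, each at distance more than $\delta$ from the span of its predecessors. Given $Gw_1,\ldots,Gw_{j-1}$, the vector $Gw_j$ is ${\rm N}(m_j,s_j^2I_k)$, with $\delta^2\le s_j^2\le K$ and $\E|m_j|^2\le kK$. By Markov's inequality, with probability at least $1-\varepsilon$ at least $N/2$ indices satisfy $|m_j|\le M$. At each such index, the conditional probability of $|Gw_j|\le1$ is at least $\pi_0$. The probability of failing at $N/2$ such indices is at most $(1-\pi_0)^{N/2}$, and (\ref{claim}) follows.

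Otherwise, $S$ is a union of at most $N'=N'(N,\delta,K)$ compact sets of diameter at most $4\delta$. By Gaussian concentration one of them, $S'$, has $\omega(S')\ge\omega(S)-(2K\log N')^{1/2}$. This exceeds $M$ if $\omega_0$ is large. Fix $w_0\in S'$ and $u\in\mathcal N$. Put $s=u/\omega(S')$ and $g=G^\T s+(1-|s|^2)^{1/2}g'$, where $g'$ is an independent standard Gaussian vector. Then $g$ is standard Gaussian and independent of $G'=G-sg^\T$. If $w$ maximizes $g^\T w$ over $S'$, then
\[
G(w-w_0)-u=s\{g^\T(w-w_0)-\omega(S')\}+G'(w-w_0).
\]
By the Gaussian Poincar\'e inequality and independence, this has mean square at most $16(k+1)\delta^2$. Thus, with probability at least $1-\varepsilon$, the set $G(S'-w_0)$ comes within $1/2$ of every point of $\mathcal N$. Since $\Pp(|Gw_0|>M)\le\varepsilon$, (\ref{claim}) holds in this case too.

Now suppose that (R3) fails. Then, along a subsequence, $\omega(S(\ell))$ exceeds a diverging sequence with probability at least $c>0$. Append $k$ new rows $G$ to form $Z_+$, with fit $\hat w_+$. By (\ref{claim}), with probability at least $c-{\rm o}(1)$ we have $\min H_{Z_+}\le\min H_Z+\ell+1/2$, and hence $|G\hat w_+|^2\le2\ell+1$.

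On the other hand, $\hat w_+\in S(|G\hat w|^2/2)$, so (R2) gives $|Z_+\hat w_+|^2\ge n\tau/2$ with high probability. By rotational invariance, the direction of $Z_+\hat w_+$ is uniform on the sphere. Therefore $c\le\Pp(\tau\chi_k^2/2\le2\ell+1)$, which is false for large $k$.

\subsection{Proof of Lemma \ref{lem2}}
\label{A2}

Put $A=n^{-1/2}\Gamma Z$ if $\|Z\|<C_0n^{1/2}$, and $A=0$ otherwise. With $Z^\circ$ as in (\ref{OU}), let $Z'=Z^\circ+n^{-1/2}A$. Given $Z$, this amounts to shifting $G$ by $A/s$. The likelihood ratio of that shift has second moment $\exp(\|A\|_{\rm F}^2/s^2)$, which is bounded for fixed $s$. Since $Z^\circ$ has the law of $Z$, (\ref{W}) and the Cauchy--Schwarz inequality give
\begin{align}
\Pp\{\omega(\bar S_{Z'}(1))\le L\}\to1.
\label{Wprime}
\end{align}

Write $Q(w)=\rho(w)^\T\Gamma\rho(w)$. With high probability, $|Q|\le C_2$ for a constant $C_2$. Since $\|Z^\circ-Z\|=\Op(1)$, uniformly in $w$ we have
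\[
H_{Z'}(w)=H_{Z^\circ}(w)+n^{-1/2}(Z^\circ w)^\T Aw+|Aw|^2/(2n)=H_{Z^\circ}(w)+Q(w)+\op(1).
\]
Put $\ell=2C_2+1$. With high probability, $\mathcal M\subset S_Z(\ell)$, and the fit $w'$ for $Z'$ lies in $S_{Z^\circ}(\ell)$.

Given $\varepsilon>0$, take $s$ so small that the left-hand side of (\ref{couple}) is at most $1/4$ with probability at least $1-\varepsilon$ for large $n$. On this event, uniformly over $w\in\mathcal M$,
\[
H_{Z'}(w)\le(H_Z+Q)(w)+\tfrac14+\op(1)\le(H_Z+Q)(w')+\tfrac14+\op(1)\le H_{Z'}(w')+\tfrac12+\op(1).
\]
Thus $\mathcal M\subset S_{Z'}(1)$ with probability at least $1-\varepsilon-{\rm o}(1)$. By (\ref{Wprime}) and Sudakov's inequality, with high probability $\bar S_{Z'}(1)$ is covered by $N_0=N_0(L,\delta)$ balls of radius $\delta/2$. Finally, $n^{-1/2}\|Z'-Z\|=\op(1)$, and $\varepsilon$ is arbitrary.

\subsection{Proof of (\ref{fit})}
\label{A3}

Fix $\ell$ and $\delta$, and take $N$ from Lemma \ref{lem3}. Exchange the roles in (\ref{OU}), so that $Z=(1-s^2/n)^{1/2}Z^\circ+sn^{-1/2}G$ with $G$ independent of $Z^\circ$. Given $s$ and $\varepsilon$, (\ref{couple}) provides a level $\ell'$ such that $S_Z(\ell)\subset S_{Z^\circ}(\ell')$ with probability at least $1-\varepsilon$ for large $n$.

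By Lemma \ref{lem3}, there is a subspace $V$ of dimension at most $N$, determined by $Z^\circ$, such that $\bar S_{Z^\circ}(\ell')$ lies within $\delta$ of $V$ with high probability. Recall that $n^{-1/2}\|Z-Z^\circ\|=\op(1)$. Outside an event of probability $\varepsilon+{\rm o}(1)$, it follows that
\begin{align}
\diam\bar S(\ell)\le2\delta+\op(1)+\sum_ud(u),\qquad d(u)=\sup_{w,w'\in S(\ell)}u^\T\{\rho(w)-\rho(w')\},
\label{diam}
\end{align}
where $u$ runs over an orthonormal basis of $V$.

Let $g$ be the first column of $G$, and condition on $Z^\circ$ and on the other columns of $G$. The function $f(w)=n^{-1/2}X(\beta^*-\beta)$ is then fixed, and it has the same increments as $\rho$. With high probability $|f|\le C_0K^{1/2}$, and we assume this below. Up to a term not depending on $w$, the function $H_Z(w)$ depends on $g$ only through $\sigma s\,g^\T f(w)$.

Put $\phi(t)=\min_w\{H_Z(w)+tu^\T f(w)\}$. Evaluating at the two points that define $d(u)$ gives, for $t>0$,
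\[
t\,d(u)\le2\ell+2\phi(0)-\phi(t)-\phi(-t).
\]
Condition also on the component of $g$ orthogonal to $u$. Up to a term not depending on $t$, we then have $\phi(t)=\phi_0(t+\sigma s\,u^\T g)$, where $\phi_0$ is a fixed concave function with Lipschitz constant $C_0K^{1/2}$. Such a function satisfies
\[
\int_{\mathbb R}\{2\phi_0(x)-\phi_0(x+t)-\phi_0(x-t)\}\,{\rm d}x\le2C_0K^{1/2}t^2,
\]
and the integrand is non-negative. The density of $\sigma s\,u^\T g$ is at most $1/(\sigma s)$. Taking $t=s^{1/2}$, we see that the conditional mean of $d(u)$ is at most $2(\ell+C_0K^{1/2}/\sigma)s^{-1/2}$. Since $N$ does not depend on $s$, (\ref{fit}) follows from (\ref{diam}) on letting $n\to\infty$, then $s\to\infty$, and finally $\varepsilon,\delta\to0$.

\subsection{Proof of Lemma \ref{lem4}}
\label{A4}

Let $G_0$ denote the appended rows. If $w\in S_{Z_+}(\ell)$, then
\[
H_Z(w)-\min H_Z+|G_0w|^2/2\le\ell+|G_0\hat w|^2/2=\Op(1).
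\]
Hence (\ref{fit}) also holds for $Z_+$.

Let $\tilde G$ consist of $G$ and one further row of $Z_+$, and put $\mathcal A=\tilde G(S_{Z_+}(\ell)-\hat w_+)\subset\mathbb R^{k+1}$. The inequality in (R1) holds for $Z_+$ as well, so $\mathcal A$ has radius $\Op(1)$. By (\ref{rot}) for $Z_+$, the support function of $\mathcal A$ at each fixed unit vector is $m+\op(1)$, where the conditional mean $m=\Op(1)$ does not depend on the vector. Using finite nets, this holds uniformly over unit vectors.

It follows that $\mathcal A$ lies in the ball of radius $m+\op(1)$. If $x\in\mathcal A$ maximizes $v^\T x$ for a unit vector $v$, then $|x-mv|^2=|x|^2-2mv^\T x+m^2=\op(1)$, uniformly in $v$. So $\mathcal A$ comes within $\op(1)$ of every point on the sphere of radius $m$. The projection of this sphere onto $\mathbb R^k$ is the full ball of radius $m$, which proves the lemma.

\subsection{Proof of Lemma \ref{lem5}}
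\label{A5}

Suppose that $|\hat w^{-1}-\hat w|=\op(1)$. Let $a_i$ denote either $\tilde r_i^2-|\hat w^{-i}|^2$ or $\tilde r_i\xi_i-\sigma$. It has bounded moments, and mean zero given the other rows. Let $z_2'$ be a new row, and let $w'$ be the fit to $z_2',z_3,\ldots,z_n$. Both $w'$ and $\hat w^{-1}$ are leave-one-out fits of the sample $z_2',z_2,\ldots,z_n$. Their difference is therefore $\op(1)$, and it is independent of $z_1$.

Define $a_1'$ in the same way as $a_1$, with $w'$ in place of $\hat w^{-1}$. Then $\E[(a_1-a_1')^2]\to0$. Also $\E[a_1'a_2]=0$, because $a_1'$ does not involve $z_2$. Hence $\E[a_1a_2]\to0$ and $n^{-1}\sum_ia_i=\op(1)$. Since $n^{-1}\sum_i|\hat w^{-i}|^2=R_n+\op(1)$, we obtain (\ref{lln}).

Now suppose that $\diam S(\ell)=\op(1)$ for every $\ell$. Then (\ref{fit}) holds, and $|\hat w^{-1}-\hat w|=\op(1)$ because $\hat w^{-1}\in S(\tilde r_1^2/2)$. Let $G$ consist of the first two rows, and let $w_0$ be the fit without them, so that $w_0\in S(|Gw_0|^2/2)$. For $i=1,2$, the vector $\hat w^{-i}-w_0$ is $\op(1)$ and independent of $z_i$. With $x=G\hat w=(r_1,r_2)^\T$ and $u=G(w_0-\hat w)$, we thus have $x+u=(\tilde r_1,\tilde r_2)^\T+\op(1)$.

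Fix $\varepsilon>0$, and let $\ell$ be the smallest multiple of $\varepsilon$ with $w_0\in S(\ell)$. Lemma \ref{lem4} gives $w\in S(\ell)$ with $|Gw|=|x|+|u|+\op(1)$. Since $w_0$ minimizes $H_Z(w)-|Gw|^2/2$,
\[
(|x|+|u|)^2\le|x+u|^2+2\varepsilon+\op(1).
\]
As $\varepsilon$ is arbitrary, $|x||u|-x^\T u=\op(1)$. This implies
\[
r_1\tilde r_2-r_2\tilde r_1=\op(1)\qquad\text{and}\qquad r_1\tilde r_1+r_2\tilde r_2\ge-\op(1).
\]
The moment bounds in (R1) allow us to average over all pairs. By Lagrange's identity, $n^{-1}\sum_ir_i\tilde r_i=(T_n\CV)^{1/2}+\op(1)$. Together with (\ref{lln}), this gives the first part of (\ref{prop}). Also $\kappa_n\le1+\op(1)$, because $T_n\le\CV$.

By exchangeability, $r_1=\kappa_n\tilde r_1+\op(1)$. Replacing $y_1$ by $y_1+t$, for fixed $t$, gives a contiguous law, so the same relation holds for the new sample. Its leave-one-out residual is $\tilde r_1+t$, and $|r_1(t)|\le|\tilde r_1+t|$ by (R1). Its fit $w_t$ satisfies $H_Z(w_t)-\min H_Z\le tz_1^\T(\hat w-w_t)=\Op(1)$. Hence $|w_t-\hat w|=\op(1)$, and $\kappa_n$ changes by $\op(1)$. Therefore $r_1(t)=r_1+\kappa_nt+\op(1)$ for each fixed $t$.

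The function $F(t)-t^2/2$ is concave, and $r_1(t)-t$ is a supergradient of it for any choice of minimizer. Monotonicity of supergradients makes the convergence locally uniform, and integration gives (\ref{resp}). Finally, $x_1^\T(\hat\beta^{+1}-\hat\beta)=1+r_1-r_1(1)=1-\kappa_n+\op(1)$, and the left-hand side has bounded moments. Averaging gives the second part of (\ref{prop}).

This proof and that of Lemma \ref{lem4} are unchanged if $\mathcal B$ depends on a random variable independent of the data. One includes that variable in every conditioning.

\subsection{Proof of Lemma \ref{lem6}}
\label{A6}

By Theorem \ref{thm2}, the problem restricted to $\{R\le K\}$ satisfies (e). We have $(\beta^*-\hat\beta)^\T\hat v=|r|^2-\sigma r^\T\xi$, so the last assertion follows from (\ref{lln}) and (\ref{prop}).

Let $j$ be uniformly distributed, independently of the data, and let $X_j$ be the $j$-th column of $X$. Since $|\hat\beta-\beta^*|^2$ and $|\hat v|^2$ are $\Op(n)$, both $\hat\beta_j$ and $\hat v_j$ are $\Op(1)$. Resetting $\hat\beta_j$ to $\beta_j^*$ therefore increases the objective function by $\Op(1)$, and it does not increase $R$.

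Consider the reduced problem over $\{R\le K,\ \beta_j=\beta_j^*\}$. Its near-minimizers at any fixed level belong to $S(\Op(1))$. It thus satisfies (e) and (C3), and its values of $T_n$, $R_n$ and $\kappa_n$ differ from the original ones by $\op(1)$. Its objective function and its residual vector $r^{(j)}$ do not involve $X_j$.

By rotational invariance, (\ref{resp}) holds for the reduced problem when the response is moved in the independent uniform direction $X_j/|X_j|$. Setting $\beta_j=b$ amounts to moving the response by $(\beta_j^*-b)X_j$, and $|X_j|=1+\op(1)$. Locally uniformly in $b$, the objective function minimized over the other coordinates is therefore
\[
\text{const}+(\beta_j^*-b)X_j^\T r^{(j)}+\kappa_n(\beta_j^*-b)^2/2+p_\lambda(b)+\op(1).
\]
By (C5), with high probability it is minimized at $b=\hat\beta_j$, with the other coordinates those of $\hat\beta$. The second part of (\ref{resp}) gives $\hat v_j=X_j^\T r^{(j)}+\kappa_n(\beta_j^*-\hat\beta_j)+\op(1)$, that is,
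\[
\hat u_j=\beta_j^*+X_j^\T r^{(j)}/\kappa_n+\op(1).
\]
Completing the square proves the assertion about (\ref{scalar}).

Take a second uniform index $j'\ne j$, and let $r^{(jj')}$ be the residual vector when both coordinates are fixed at their true values. As above, $|r^{(j)}-r^{(jj')}|=\op(n^{1/2})$, and this difference does not involve $X_j$. Hence
\[
(\hat u_j-\beta_j^*)/R_n^{1/2}=n^{1/2}X_j^\T r^{(jj')}/|r^{(jj')}|+\op(1),
\]
and the same holds for $j'$. Given the indices, the two leading terms are independent standard Gaussian variables. Computing the mean and variance of the empirical average of a bounded Lipschitz function proves the first assertion.

\subsection{Proof of Lemma \ref{lem7}}
\label{A7}

Let $\kappa_2$ be the unique zero of the convex function $\psi$ in $(\kappa',\infty)$, and put
\[
f_t(k)=k-1-\log k+\int\log(k+x+t)\,\mu({\rm d}x).
\]
We have $kf_0'(k)=\psi(k)$. Since $\psi(\kappa)\le0$ and $\psi(\kappa')<0$, convexity gives
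\begin{align}
f_0(\kappa_2)<f_0(\kappa).
\label{gap}
\end{align}

For $(\beta,v)\in\Omega_n$, let $\mathcal J$ be the support of $\beta$, and let $M=X_{\mathcal J}^\T X_{\mathcal J}+D$ with $D={\rm diag}(p_\lambda''(\beta_j))_{j\in\mathcal J}$. Call $b\ne0$ a knot if $p_\lambda''$ is discontinuous at $b$. The limit law gives no mass to the knots, or to the points at which the two parts of $\mathcal C$ meet. Hence the counting measure of the entries of $D$, divided by $n$, converges to $\mu$ uniformly on $\Omega_n$. By (\ref{stein}) and $\eta'\ge1$ on $\{\eta\ne0\}$, the mass of $\mu$ lies in $(0,1-\kappa]$. So $0<|\mathcal J|<n$ for large $n$.

For such a support, the stationarity equation is $X_{\mathcal J}^\T y=X_{\mathcal J}^\T X_{\mathcal J}\beta_{\mathcal J}+p_\lambda'(\beta_{\mathcal J})$. Given $X$, the left-hand side has a density. The right-hand side is locally Lipschitz and piecewise smooth in $\beta_{\mathcal J}$. By Sard's theorem, almost surely no solution has a singular $M$ or a coordinate at a knot. On $\mathcal E_n$, the estimator is therefore a stationary point with $M\succ0$. We bound the expected number of such points in three steps.

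\medskip\noindent\emph{The determinant.}
Fix a non-random $\beta$ occurring in $\Omega_n$, and in this step and the next put $r=y-X\beta$ and $v=X^\T r$. We show that, uniformly,
\begin{align}
\E[\det M\,1_{\{M\succ0,\,\|X\|<C_0\}}\mid r,v]\le\exp\{nf_0(\kappa_2)+{\rm o}(n)\}.
\label{det}
\end{align}
Given $\xi$, $Xh$ and $v$, the part of $X$ orthogonal to $r$ on the left and to $h$ on the right is still Gaussian. We can thus construct a copy $X'$ of $X$, independent of $(r,v)$, such that $X-X'$ has rank at most two. The corresponding matrix $M'$ differs from $M$ by a matrix of rank at most four.

By the theorem of \citet{MP67}, the eigenvalue counting measure of $M'$, divided by $n$, converges to a compactly supported measure $\nu$. Its Stieltjes transform $\chi(z)=\int(x-z)^{-1}\nu({\rm d}x)$ satisfies
\begin{align}
\chi(z)=\int\frac{\mu({\rm d}x)}{x-z+\{1+\chi(z)\}^{-1}}\qquad({\rm Im}\,z>0).
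\label{MP}
\end{align}
Let $\Lambda$ be a Lipschitz function that is constant outside a compact set. The matrix $M'+C_0^2I$ is the Gram matrix of $X_{\mathcal J}'$ stacked on $(D+C_0^2I)^{1/2}$. By the Hoffman--Wielandt inequality for singular values, $\tr\Lambda(M')$ is ${\rm O}(n^{1/2})$-Lipschitz in $X'$. The entries of $X'$ have variance $1/n$, so $\tr\Lambda(M')$ is sub-Gaussian with a bounded parameter. This is the argument of \citet{GZ00}.

On the event in (\ref{det}), all eigenvalues of $M$ lie in $(0,C_0^2)$, and $M'$ has at most four negative eigenvalues. If $\nu$ charges $(-\infty,0)$, the latter has probability at most $e^{-cn^2}$, and (\ref{det}) follows. Otherwise, take $\Lambda(x)=\log\{t+\min(x_+,C_0^2)\}$ with $t>0$. By interlacing, $\log\det M\le\tr\Lambda(M')+{\rm O}(1)$ on that event. The left-hand side of (\ref{det}) is then at most
\[
\exp\Big\{n\int\log(x+t)\,\nu({\rm d}x)+{\rm o}(n)\Big\}.
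\]

To evaluate the integral, put $k(t)=\{1+\chi(-t)\}^{-1}$ for $t>0$. This function is continuous and increasing, and tends to $1>\kappa'$ as $t\to\infty$. Whenever $k(t)\ge\kappa'$, letting $z\to-t$ in (\ref{MP}) gives
\[
\frac1{k(t)}-1=\int\frac{\mu({\rm d}x)}{k(t)+x+t}.
\]
If $k(t)=\kappa'$, this would give $\psi(\kappa')\ge0$. So $k(t)>\kappa'$ for all $t>0$, and $k(0+)$ is a zero of $\psi$, namely $\kappa_2$. The functions $\int\log(x+t)\nu({\rm d}x)$ and $f_t(k(t))$ both have derivative $\chi(-t)$, and their difference vanishes as $t\to\infty$. They are therefore equal, and letting $t\to0$ proves (\ref{det}).

\medskip\noindent\emph{The density.}
Put $T=|r|^2/n$. The entries of $r$ are independent ${\rm N}(0,R(\beta))$, so the Chernoff bound gives
\begin{align}
\Pp(|T-\kappa^2R|<\varepsilon_n)\le\exp[n\{\log\kappa+(1-\kappa^2)/2\}+{\rm o}(n)].
\label{chi}
\end{align}
Given $r$, the vector $v$ is Gaussian with mean $hT/R(\beta)$ and inverse covariance matrix $\{I+hh^\T/(n\sigma^2)\}/T$. Put $e=u-\beta^*=v/\kappa-h$. At a point satisfying (\ref{Omega}), we have $|h|^2=n(R-\sigma^2)+{\rm o}(n)$ and $e^\T h=-nR(1-\kappa)+{\rm o}(n)$. When $|T-\kappa^2R|<\varepsilon_n$, the quadratic form in the conditional density is thus
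\[
\frac1R\left[|e+(1-\kappa)h|^2+\frac{[h^\T\{e+(1-\kappa)h\}]^2}{n\sigma^2}\right]+{\rm o}(n)=\frac{|e|^2}R-n(1-\kappa)^2+{\rm o}(n).
\]
Let $\varphi_R$ be the ${\rm N}(0,R)$ density. On $\Omega_n$, the product of the conditional density and the bound (\ref{chi}) is at most
\begin{align}
\exp\{n(1-\kappa+\log\kappa)+{\rm o}(n)\}\prod_{j=1}^p\kappa^{-1}\varphi_R(u_j-\beta_j^*).
\label{dens}
\end{align}

\medskip\noindent\emph{The count.}
Fix $\mathcal J$, and let $\Psi(\beta_{\mathcal J})=X_{\mathcal J}^\T r-p_\lambda'(\beta_{\mathcal J})$. Let $\mathcal O$ be the random open set of $\beta_{\mathcal J}$, with no coordinate at zero or at a knot, such that $M\succ0$, $\|X\|<C_0$, $|T-\kappa^2R|<\varepsilon_n$ and $(\beta,v)\in\Omega_n$. Here $v_{\mathcal J}=p_\lambda'(\beta_{\mathcal J})$, and $v_j=X_j^\T r$ for $j\notin\mathcal J$. By the inverse function theorem, the number of zeros of $\Psi$ in $\mathcal O$ is at most
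\[
\liminf_{t\downarrow0}\,(2t)^{-|\mathcal J|}\int_{\mathcal O}\det M\,1_{\{|\Psi|_\infty<t\}}\,{\rm d}\beta_{\mathcal J}.
\]
We take expectations using Fatou's lemma, condition on $(r,X^\T r)$, and use (\ref{det}) and (\ref{dens}). The limit $t\downarrow0$ is justified because the conditional density is continuous and $\Omega_n$ is bounded. Let $m$ be the measure on $\mathcal C$ equal to ${\rm d}v$ on $\{b=0\}$ and to ${\rm d}b$ elsewhere. Summing over $\mathcal J$ gives
\begin{align}
\Pp(\mathcal E_n)\le e^{n\{1-\kappa+\log\kappa+f_0(\kappa_2)\}+{\rm o}(n)}\int_{\Omega_n}\prod_{j=1}^p\kappa^{-1}\varphi_R(u_j-\beta_j^*)\,{\rm d}m^{\otimes p}.
\label{count}
\end{align}

Define a function $a$ on $\mathcal C$ by $a=1$ if $b=0$, and $a=\kappa+p_\lambda''(b)$ otherwise. Let $\mathcal C_0$ be the closure of $\{(\eta(u),\kappa\{u-\eta(u)\});\ u\in\mathbb R\}$. Apart from finitely many points, $u=b+v/\kappa$ maps $\mathcal C_0$ bijectively onto $\mathbb R$, and ${\rm d}u=\kappa^{-1}a\,{\rm d}m$ there. Let $a_\varepsilon=\max(a,\varepsilon)$ within distance $\varepsilon$ of $\mathcal C_0$, and let $a_\varepsilon=\varepsilon$ on the rest of $\mathcal C$. The $\beta_j^*$ are bounded, and so is $p_\lambda'$ on $\{|b|>b_0\}$. Dominated convergence therefore gives
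\[
\sup_{n,j}\int_{\mathcal C}\kappa^{-1}\varphi_R(u-\beta_j^*)\,a_\varepsilon\,{\rm d}m\le1+c_\varepsilon,\quad\text{where }c_\varepsilon\to0\text{ as }\varepsilon\to0.
\]
For small fixed $\varepsilon$, the function $\log a_\varepsilon$ is bounded. Almost everywhere under the limit law, it is continuous and equal to $\log a$. Hence, uniformly on $\Omega_n$,
\[
\prod_{j=1}^pa_\varepsilon(\beta_j,v_j)=\exp\Big\{n\int\log(\kappa+x)\,\mu({\rm d}x)+{\rm o}(n)\Big\}.
\]
Multiplying and dividing by this product in (\ref{count}), we obtain
\[
\Pp(\mathcal E_n)\le(1+c_\varepsilon)^p\exp[n\{f_0(\kappa_2)-f_0(\kappa)\}+{\rm o}(n)].
\]
By (\ref{gap}), this is exponentially small when $\varepsilon$ is small enough.

\subsection{Proof of Corollary \ref{cor}}
\label{A8}

We first check (C3) and (C5). Let $X_*$ denote $X$, or $X$ with one row deleted. Comparison with $\beta^*$ shows that, with high probability, every minimizer of each corresponding problem satisfies
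\begin{align}
|X_*\beta|^2+\sum_jp_\lambda(\beta_j)\le C_3n
\label{basic}
\end{align}
for a constant $C_3$. If $\alpha<1$, then with high probability the smallest singular values of all the $X_*$ are bounded away from zero. This gives existence and (C5). Condition (C3) holds because $T_n$ is at least the training error of least squares, which converges in probability to $\sigma^2(1-\alpha)$.

For the Bridge with arbitrary $\alpha$, minimizers exist because the penalty is coercive. By a union bound over subsets, there is $s>0$ such that the following hold with high probability:
\begin{itemize}
\item every set of at most $sn$ columns of every $X_*$ has smallest singular value at least $1/2$;
\item $y$ has squared distance at least $n\sigma^2/4$ from the span of any $sn$ or fewer columns of $X$.
\end{itemize}
By (\ref{basic}), there is a constant $b_1$ such that $\mathcal I=\{j;\ |\beta_j|>b_1\}$ has at most $sn/2$ elements. Then
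\[
|\beta_{\mathcal I}|\le2(|X_*\beta|+C_0b_1p^{1/2})={\rm O}(n^{1/2}),
\]
which gives (C5). If $\hat\beta$ has at most $sn$ non-zero coordinates, then $T_n\ge\sigma^2/4$. Otherwise, at least $sn/2$ coordinates satisfy $0<|\hat\beta_j|\le b_1$, and each of these has $|X_j^\T r|\ge\lambda qb_1^{q-1}$. In that case $C_0^2T_n\ge s(\lambda qb_1^{q-1})^2/2$. This gives (C3).

Suppose that $\liminf_n\Pp(\CV>L)=0$ for some $L$. Theorem \ref{thm3}, applied along a subsequence, gives a limit point at which $\eta_\kappa$ is continuous. This is impossible in case (i). In case (ii) it forces $\kappa>1/\gamma$, and then $\eta_\kappa'(u)\ge1$ for almost all $|u|>\lambda/\kappa$. Since $R\ge\sigma^2$,
\[
1-1/\gamma>1-\kappa=\alpha\E[\eta_\kappa'(U)]\ge\alpha\Pp(|U|>\gamma\lambda)\ge2\alpha\Phi(-\gamma\lambda/\sigma),
\]
contrary to the assumption.

Finally, if $\alpha<1$, the smallest eigenvalue of $X^\T X$ converges in probability to $(1-\alpha^{1/2})^2$. For the SCAD and the MCP, $p_\lambda(b)+b^2/(2\gamma)$ is convex. When $\gamma(1-\alpha^{1/2})^2>1$, the function $H$ is therefore strongly convex with a fixed modulus, with high probability. Then $\diam S(\ell)=\Op(n^{-1/2})$, and Theorem \ref{thm2} gives consistency.

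\end{document}
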